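# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR M-ESTIMATORS OF WAVELET VARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Mondal and Percival estimate the wavelet variance robustly by applying a location M-estimator to the logarithms of squared wavelet coefficients. Their main theorem states that this estimator is asymptotically normal when the coefficients form a zero-mean stationary Gaussian process with a square integrable spectral density, and the score function is bounded, nondecreasing and takes both signs. We give a short, self-contained proof. It uses neither chaining nor the Breuer–Major theorem, and the only central limit theorem it cites is Lindeberg's for bounded independent variables. The key fact is that the values of an even function at jointly Gaussian standard variables are never negatively correlated. The proof covers discontinuous scores, time series and random fields at once.

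*Key words and phrases:* Asymptotic normality, Block coupling, Gaussian random field, Hermite expansion, M-estimation, Wavelet variance.

## 1. Introduction

The wavelet variance measures how much of the variability of a time series or a random field belongs to a given scale (Percival and Walden, 2000). Its usual estimator is an average of squared wavelet coefficients, which a few aberrant values can ruin. Mondal and Percival (2007), hereafter MP, proposed a family of robust M-estimators and proved their asymptotic normality for Gaussian coefficients with a square integrable spectral density. A revised account is Mondal and Percival (2012); our references to numbered results follow MP. Related work includes Kouamo et al. (2013), on robust estimation of a memory parameter, and Guerrier and Molinari (2016), on a different M-estimator under mixing and differentiability conditions.

The proof in MP has two substantial parts. One is the central limit theorem of Breuer and Major (1983), which MP cite. It was first proved by moments and diagram formulae, and is now usually derived from the fourth moment theorem (Nourdin and Peccati, 2012, Chapter 7). For weakly differentiable functions there is also a route through Malliavin calculus and Stein's method (Nourdin et al., 2019). The other part is needed because the score can jump. It consists of a consistency proof and a uniform bound on an empirical process, obtained by the chaining method of Koul and Surgailis (1997).

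Here we replace both parts by elementary arguments. For the first, we couple the process with one that is independent across blocks. The two normalized sums have variances at most $A$, the claimed limiting variance. Their covariance is a series of nonnegative terms, so Fatou's lemma shows that it is asymptotically at least $A$. The sums therefore merge in mean square. For the second, we use monotonicity to locate the estimator from the values of the estimating function at just two nonrandom points. No function is smoothed or truncated, and no moment beyond the second is computed.

Several ingredients are borrowed. Inverting a monotone estimating function goes back to Huber (1964), and linearizing it at fixed points by a variance bound is the device of Ghosh (1971) for quantiles. The closest precedent for the first step is Cuzick (1976), who approximates a Gaussian process by finitely dependent ones. Giving each block its own copy of the outside noise is a known coupling; see, for example, Bonnerjee and Karmakar (2026). Blocks and nonnegative summable covariances also appear in Newman (1980), whose hypothesis of association we do not need. What we have not seen elsewhere is the use of evenness and Fatou's lemma to dispose of the coupling error without estimating it.

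Section 2 fixes notation, Section 3 states the theorem and Section 4 records two by-products. The proof is in the Appendix.

## 2. Wavelet Variance for Time Series and Random Fields

Let $\mathcal L=\mathbb Z^d$, with $d=1$ for a time series and $d=2$ for a planar random field; any $d\ge1$ is allowed. Let $\{Y_i, i\in\mathcal L\}$ be the wavelet coefficients at one scale. We assume that they form a real, zero-mean stationary Gaussian process. Their variance $\nu^2>0$ is the wavelet variance. Put
$$X_i=Y_i/\nu,\qquad r_k=\mathrm E\,X_0X_k,\qquad \kappa=\sum_{k\in\mathcal L}r_k^2 .$$
By Parseval's identity and the Riesz–Fischer theorem, $\kappa<\infty$ if and only if $\{Y_i\}$ has a square integrable spectral density function (SDF) $S_Y$.

The process is observed on $\mathcal I=\{0,\ldots,N-1\}^d$, which has $B=N^d$ points. All limits are as $N\to\infty$. We write $Z$ for a standard Gaussian variable, and $\phi$ and $\Phi$ for its density and distribution function.

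## 3. M-estimation of Wavelet Variance

Let $Q_i=\log Y_i^2$ and, for a score function $\varphi$, let $\lambda(x)=\mathrm E\,\varphi(Q_0-x)$.

**Assumption 1** *The function $\varphi:\mathbb R\to\mathbb R$ is bounded and nondecreasing, $\varphi(-\infty)<0<\varphi(\infty)$, and $\mu_0$ satisfies $\lambda(\mu_0)=0$.*

For a monotone function, boundedness is the same as the bounded variation required by MP. They also assume that $\lambda$ is smooth and strictly decreasing, which we need not do.

The estimator of MP minimizes $|\sum_{i\in\mathcal I}\varphi(Q_i-x)|$ over $x$. A minimizer need not be unique and, if $\varphi$ jumps, need not exist. We therefore let $T_N$ be any random variable such that
$$\Big|\sum_{i\in\mathcal I}\varphi(Q_i-T_N)\Big|\le\Big|\sum_{i\in\mathcal I}\varphi(Q_i-x)\Big|+B^{1/2}\eta_N\quad\text{for all }x\in\mathbb R, \tag{3.1}$$
where $0\le\eta_N=o_P(1)$. Any measurable choice of exact minimizer qualifies, with $\eta_N=0$.

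**Theorem 1** *Let $\{Y_i\}$ be as in Section 2, with a square integrable SDF, and let Assumption 1 and (3.1) hold. Then $\lambda'(\mu_0)$ exists and is negative, the series*
$$A_\varphi=\sum_{k\in\mathcal L}\operatorname{cov}\{\varphi(Q_k-\mu_0),\varphi(Q_0-\mu_0)\}$$
*converges absolutely to a positive number, and*
$$B^{1/2}(T_N-\mu_0)\to_d N\big(0,\;A_\varphi/\{\lambda'(\mu_0)\}^2\big).$$

This contains Theorem 1 of MP. They state the condition on the SDF in the lemmas used to prove that theorem. We show next that it cannot be weakened.

## 4. Discussion

Write $b=-\lambda'(\mu_0)$ and $v=\operatorname{var}\varphi(Q_0-\mu_0)$. By (A.5) below, the second normalized Hermite coefficient of $z\mapsto\varphi(\log\nu^2z^2-\mu_0)$ is $\sqrt2\,b$. Summing (A.2) over the lags gives
$$2b^2\kappa\le A_\varphi\le v\kappa. \tag{4.1}$$
Neither (A.2) nor (A.5) uses the SDF, so (4.1) also holds when $\kappa=\infty$. Thus, under Assumption 1 and for processes as in Section 2, $A_\varphi$ is finite exactly when the SDF exists and is square integrable.

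When $\kappa<\infty$, the asymptotic efficiency relative to the mean-type estimator, equation (5.1) of MP, is $2b^2\kappa/A_\varphi$. By (4.1) it lies between $2b^2/v$ and $1$, and the lower bound is its value for uncorrelated coefficients. For $\varphi=\operatorname{sign}$ the bound is $8q^2\phi(q)^2\approx0.37$, where $q=\Phi^{-1}(\frac34)$.

We have not considered the separate estimator that MP introduce for non-Gaussian data in their Section 6.

## Appendix: Proofs

Beyond elementary analysis and probability, we use two textbook facts.

(F1) The normalized Hermite polynomials $P_0=1$, $P_1(z)=z$, $P_2(z)=(z^2-1)/\sqrt2,\ldots$ are an orthonormal basis of $L^2(\phi(z)\,dz)$, and $P_n$ has the parity of $n$. If $Z,Z'$ are jointly Gaussian and standard with correlation $r$, then $\mathrm E\,P_n(Z)P_{n'}(Z')=r^n1_{n=n'}$ (Nourdin and Peccati, 2012, Sections 1.4 and 2.2).

(F2) For each $N$, take finitely many independent zero-mean variables, all bounded in absolute value by a constant $\delta_N\to0$. If their variances add up to a number tending to $A>0$, then their sum converges in distribution to $N(0,A)$. This is the bounded case of Lindeberg's theorem (Billingsley, 1995, Theorem 27.2).

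Let $\mathcal G$ be the space of bounded even Borel functions $g$ with $\mathrm E\,g(Z)=0$. For $g\in\mathcal G$, and $Z,Z'$ as in (F1), define
$$K_g(r)=\mathrm E\,g(Z)g(Z'),\qquad A(g)=\sum_{k\in\mathcal L}K_g(r_k),\qquad \Sigma_N(g)=B^{-1/2}\sum_{i\in\mathcal I}g(X_i).$$
The SDF is assumed square integrable throughout. The theorem rests on two lemmas, of which the first is standard.

**Lemma 1** *For $g\in\mathcal G$, the function $K_g$ is continuous and nonnegative on $[-1,1]$. Moreover, for every finite $D\subset\mathcal L$,*
$$\mathrm E\Big\{\sum_{i\in D}g(X_i)\Big\}^2\le|D|\,A(g),\qquad\text{and}\qquad \mathrm E\,g^2(Z)\le A(g)\le\kappa\,\mathrm E\,g^2(Z). \tag{A.1}$$

*Proof of Lemma 1.* Since $g$ is even with mean zero, $g=\sum_{n\ge1}c_{2n}P_{2n}$ with $\sum c_{2n}^2=\mathrm E\,g^2(Z)$. By (F1), $K_g(r)=\sum_{n\ge1}c_{2n}^2r^{2n}$. This series converges uniformly on $[-1,1]$, and
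$$0\le c_2^2r^2\le K_g(r)\le r^2\,\mathrm E\,g^2(Z). \tag{A.2}$$
The first expectation in (A.1) is $\sum_{i,l\in D}K_g(r_{l-i})$, and for each $i$ the sum over $l$ is at most $A(g)$. The bounds on $A(g)$ follow from (A.2) and $K_g(r_0)=\mathrm E\,g^2(Z)$. ∎

**Lemma 2** *If $g\in\mathcal G$ and $\mathrm E\,g^2(Z)>0$, then $\Sigma_N(g)\to_dN(0,A(g))$.*

*Proof of Lemma 2.* Write $\Sigma_N=\Sigma_N(g)$ and $A=A(g)$, so that $0<A<\infty$ by (A.1). Let $\{a_j\}$ be the Fourier coefficients of $S_Y^{1/2}/\nu$. They are real because $S_Y$ is even, and Parseval's identity gives $\sum_ja_{j+k}a_j=r_k$. The claim concerns only the law of $\{X_i\}$, so we may take
$$X_i=\sum_{j\in\mathcal L}a_{i-j}\xi_j$$
with independent standard Gaussian $\xi_j$.

Let $m=\lceil N^{1/3}\rceil$. Cut $\{0,\ldots,N-1\}$ into $\lceil N/m\rceil$ intervals of at most $m$ points each. Their $d$-fold products partition $\mathcal I$ into *blocks*. For each block $D$ take a fresh independent copy $\{\xi^D_j\}$ of $\{\xi_j\}$, and set
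$$X_i'=\sum_{j\in D}a_{i-j}\xi_j+\sum_{j\notin D}a_{i-j}\xi_j^D\quad(i\in D),\qquad \Sigma_N'=B^{-1/2}\sum_{i\in\mathcal I}g(X'_i).$$
All the $X_i$ and $X'_i$ are jointly Gaussian and standard. The vector $(X'_i)_{i\in D}$ has the law of $(X_i)_{i\in D}$. These vectors are independent for different $D$, as they are built from disjoint sets of noise variables. Applying (A.1) to $\mathcal I$ and to each block, we obtain
$$\mathrm E\,\Sigma_N^2\le A,\qquad \mathrm E\,\Sigma_N'^{\,2}\le A. \tag{A.3}$$

Next we bound the covariance from below. Grouping its terms by lag gives
$$\mathrm E\,\Sigma_N\Sigma_N'=\sum_{k\in\mathcal L}\Gamma_N(k),\qquad \Gamma_N(k)=B^{-1}\sum_{i\in\mathcal I:\ i+k\in\mathcal I}K_g(\mathrm E\,X_{i+k}X'_i),$$
and every term here is nonnegative by Lemma 1.

Let $p=\lfloor N^{1/4}\rfloor$ and let $|\cdot|$ be the maximum norm on $\mathcal L$. Call $i\in\mathcal I$ *interior* if its block contains every $j\in\mathcal L$ with $|j-i|\le p$. Any other site has a coordinate among the first $p$ or last $p$ points of its interval. Hence the proportion $\theta_N$ of interior sites satisfies $1-\theta_N\le2dp\lceil N/m\rceil/N\to0$. For an interior site $i$ of the block $D$, the Cauchy–Schwarz inequality and $\sum a_j^2=1$ give
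$$|\mathrm E\,X_{i+k}X'_i-r_k|=\Big|\sum_{j\notin D}a_{i+k-j}a_{i-j}\Big|\le\Big(\sum_{|j|>p}a_j^2\Big)^{1/2}=:\epsilon_N\to0 .$$
Fix $k$. Once $p\ge|k|$, every interior site contributes to $\Gamma_N(k)$, so
$$\Gamma_N(k)\ge\theta_N\min\{K_g(r):|r|\le1,\ |r-r_k|\le\epsilon_N\}.$$
The right side tends to $K_g(r_k)$ by continuity. Fatou's lemma for the sum over $k$ now yields
$$\liminf\mathrm E\,\Sigma_N\Sigma_N'\ge A. \tag{A.4}$$

By (A.3) and (A.4),
$$0\le\mathrm E(\Sigma_N-\Sigma_N')^2=\mathrm E\,\Sigma_N^2+\mathrm E\,\Sigma_N'^{\,2}-2\,\mathrm E\,\Sigma_N\Sigma_N'\le o(1),$$
which also forces $\mathrm E\,\Sigma_N'^{\,2}\to A$. Now $\Sigma_N'$ is a sum of independent zero-mean block sums, each bounded by $m^dN^{-d/2}\sup|g|\to0$. By (F2) it converges in distribution to $N(0,A)$, and hence so does $\Sigma_N$. ∎

*Proof of Theorem 1.* Define $g_x(z)=\varphi(\log\nu^2z^2-x)-\lambda(x)$, with $\log0=-\infty$, and put $g=g_{\mu_0}$. Each $g_x$ lies in $\mathcal G$. The function $g$ is nondecreasing in $|z|$, negative near zero and positive for large $|z|$. Since $A_\varphi=A(g)$, Lemma 1 shows that this series has nonnegative terms and that $0<A_\varphi<\infty$.

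We first find the slope of $\lambda$. We have
$$\lambda(\mu_0+h)=\mathrm E\,g(e^{-h/2}Z)=\int g(z)\,e^{h/2}\phi(e^{h/2}z)\,dz .$$
As $g$ is bounded, we may differentiate under the integral sign, obtaining
$$b=-\lambda'(\mu_0)=\tfrac12\mathrm E\{g(Z)(Z^2-1)\}=\tfrac12\mathrm E\big[\{g(Z)-g(1)\}(Z^2-1)\big]>0. \tag{A.5}$$
Indeed the last integrand is nonnegative, and it is positive either near zero or for large $|Z|$.

Next we linearize the nonincreasing random function
$$G_N(t)=B^{-1/2}\sum_{i\in\mathcal I}\varphi(Q_i-\mu_0-tB^{-1/2})$$
at a fixed $t$. With $x=\mu_0+tB^{-1/2}$,
$$G_N(t)-G_N(0)=B^{1/2}\lambda(x)+\Sigma_N(g_x-g),$$
and $B^{1/2}\lambda(x)\to-bt$. The variable $\Delta=\varphi(Q_0-x)-\varphi(Q_0-\mu_0)$ has constant sign and mean $\lambda(x)$, and $|\Delta|\le V=\varphi(\infty)-\varphi(-\infty)$. Thus, by (A.1),
$$\mathrm E\,\Sigma_N(g_x-g)^2\le\kappa\operatorname{var}\Delta\le\kappa V|\lambda(x)|\to0 .$$
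Since $G_N(0)=\Sigma_N(g)$, Lemma 2 shows that for each fixed $t$,
$$G_N(t)=G_N(0)-bt+o_P(1)\to_dN(-bt,A_\varphi). \tag{A.6}$$

Finally we invert. Let $U_N=B^{1/2}(T_N-\mu_0)$, so that (3.1) reads
$$|G_N(U_N)|\le|G_N(u)|+\eta_N\quad\text{for all }u. \tag{A.7}$$
Fix $s<t$. By (A.6), $G_N(s)-G_N(t)$ tends in probability to $b(t-s)>0$. The event $\{G_N(s)>G_N(t)+\eta_N\}$ therefore has probability tending to one. On this event:

(i) $U_N\le s$ implies $G_N(t)<0$. Otherwise $G_N(U_N)\ge G_N(s)>|G_N(t)|+\eta_N$, contradicting (A.7).

(ii) $G_N(s)\le0$ implies $U_N<t$. Otherwise $-G_N(U_N)\ge-G_N(t)>|G_N(s)|+\eta_N$, again contradicting (A.7).

Let $H(u)=\Phi(bu/A_\varphi^{1/2})$. By (A.6), $\Pr\{G_N(t)<0\}\to H(t)$ and $\Pr\{G_N(s)\le0\}\to H(s)$. Hence (i) and (ii) give, for all $s<t$,
$$\limsup\Pr(U_N\le s)\le H(t),\qquad\liminf\Pr(U_N\le t)\ge H(s).$$
Letting $t\downarrow s$ in the first inequality and $s\uparrow t$ in the second shows that $\Pr(U_N\le u)\to H(u)$ for every $u$. Since $H$ is the distribution function of $N(0,A_\varphi/b^2)$, the theorem is proved. ∎
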